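# An Equivalence Theorem for the Approximation of Hamilton–Jacobi Equations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Cauchy problem for $\partial_t v-\langle Ax,\nabla v\rangle+F(\nabla v)=g(t,x,v)$ in a separable Hilbert space. The operator $A$ generates a strongly continuous semigroup for which a convergent semi–discretization is given, $F$ is Lipschitz but need not be convex, and solutions are values of differential games. We prove that discrete Hamiltonians making the scheme converge for all Lipschitz data exist if and only if the functions $p\mapsto\int_0^hF(e^{sA^*}p)\,ds$, $h>0$, are all weakly sequentially lower semicontinuous or all weakly sequentially upper semicontinuous. When this fails, no method which reads the initial datum on compact sets converges for all such data. If sources depending on $v$ are admitted, no fixed number of iterated limits is enough either. For a class of pursuit games the last statement holds with $g=0$.

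**Key words:** Hamilton–Jacobi equations, distributed parameter systems, differential games, approximation schemes, Baire classes

**AMS Subject Classifications:** 49L25, 35R15, 49N70, 65J15

## 1 Introduction

Dynamic Programming for a linear distributed system, driven by one controller or by two opposed ones, leads to problems of the form

$$\begin{cases}\partial_t v-\langle Ax,\nabla v\rangle+F(\nabla v)=g(t,x,v)\\ v(0,x)=\Phi(x)\end{cases}\tag{1.1}$$

in a Hilbert space $H$. Discretizing the state equation in finite–dimensional subspaces $H_n$ replaces (1.1) by

$$\begin{cases}\partial_t v_n-\langle A_nx,\nabla v_n\rangle+F_n(\nabla v_n)=g(t,x,v_n)\\ v_n(0,x)=\Phi(x),\qquad x\in H_n.\end{cases}\tag{$1.1_n$}$$

In a fixed finite dimension, monotone, stable and consistent schemes converge [2]. The proof uses local compactness, and Crandall and Lions showed that Galerkin approximations of (1.1) may have the wrong limit, even with $A=0$ and $F$ convex ([6], part III).

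Positive results are known under additional structure. Convex problems are treated in [1]. Ferretti [9] proved the convergence of value functions of optimal control problems when trajectories converge uniformly in the control, and repaired the example of [6] by keeping the discrete controls admissible for the exact system. His theorem was extended to semilinear dynamics in [4]. Nonconvex equations have been approximated for data continuous in a weaker norm ([6], part IV, and [8], chapter 3), for delay systems [10], and when a classical solution exists [5]. The last section of [9] asks for a theory covering more general equations, and discretizations other than Galerkin's.

We answer this question for (1.1), with Lipschitz $F$, $g$, $\Phi$ and any convergent semi–discretization of $A$. The answer depends only on the functions

$$J_h(p)=\int_0^hF(e^{sA^*}p)\,ds,\qquad h>0.\tag{1.2}$$

If they are all weakly lower semicontinuous, or all weakly upper semicontinuous, we construct Hamiltonians $F_n$, independent of the data, for which $v_n\to v$. This covers convex $F$ with arbitrary $A$, compact semigroups with arbitrary $F$, and some conservative systems for which $F$ itself has no weak semicontinuity.

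In all other cases no convergent scheme exists. The obstruction applies to every method which reads $\Phi$ on compact sets, even adaptively. When $g$ may depend on $v$, it persists for any fixed number of successive limits. For the equation

$$\partial_tv+\|\nabla_{x_1}v\|-\|\nabla_{x_2}v\|=0\qquad\text{in }\ell^2\times\ell^2\tag{1.3}$$

no source is needed: the map $\Phi\mapsto v(1,0)$ cannot be obtained from finite–dimensional problems by finitely many iterated limits. We know of no earlier necessary and sufficient condition for the approximability of (1.1).

Section 2 contains the assumptions, the main statement and a comparison estimate. Section 3 constructs the convergent schemes. Sections 4 and 5 prove the two negative results, and section 6 gives some complements and examples.

## 2 The Hamilton–Jacobi Equation and Its Approximation

Let $H$ be a separable real Hilbert space and fix $T>0$. We write $B(x,r)$ for closed balls, and $Q_m$ for an increasing sequence of finite rank orthogonal projections tending strongly to $I$. Weak continuity and semicontinuity are always meant sequentially. Our assumptions are the following.

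**(h1)** $A$ generates a strongly continuous semigroup $S(t)$.

**(h2)** $P_n$ is the orthogonal projection onto a finite–dimensional subspace $H_n$, $A_n:H_n\to H_n$ is linear, and $S_n(t):=e^{tA_n}P_n$ satisfies $S_n(t)x\to S(t)x$ for every $x$, uniformly on bounded time intervals.

**(h3)** $F:H\to\mathbb R$ is $c$–Lipschitz and $|F(0)|\le c$. Discrete Hamiltonians $F_n:H_n\to\mathbb R$, when given, satisfy the same bounds (we may enlarge $c$).

**(h4)** For some $L>0$, $\Phi$ is $L$–Lipschitz, $g:[0,T]\times H\times\mathbb R\to\mathbb R$ is continuous, and $|g(t,x,r)-g(t,y,s)|\le L(\|x-y\|+|r-s|)$.

Assumption (h2) is the usual consequence of stability and consistency. Let $M(t)\ge1$ bound $\|S(s)\|$ and all $\|S_n(s)\|$ for $s\le t$, and set $M=M(T)$, $\kappa=M^2c$. We define $J_{n,h}$ on $H_n$ by (1.2) with $F_n$ and $A_n$. The semigroup property gives

$$J_{Nh}(p)=\sum_{j=0}^{N-1}J_h(S(jh)^*p),\tag{2.1}$$

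$$|J_h(S(b)^*p)-J_h(p)|\le 2cb\,(1+M(h+b)\|p\|).\tag{2.2}$$

Solutions are defined through the game representation of [7]. For a source $f(t,x)$ independent of $v$, set

$$v(t,x)=\sup_{a[\cdot]}\ \inf_{q}\Big\{\Phi(y(t))+\int_0^t\big[f(t-s,y(s))-F(q(s))-\langle a(s),q(s)\rangle\big]ds\Big\}.\tag{2.3}$$

Here $q\in L^\infty(0,t;H)$, $a=a[q]$ is a nonanticipating strategy with $\|a(s)\|\le c$, and $y$ is the mild solution of $y'=Ay+a$, $y(0)=x$. Thus $\|y(s)-S(s)x\|\le Mcs$. The choices $q=0$ and $a=-cq/\|q\|$ (with $0/0=0$) show that $v$ is finite.

By the Dynamic Programming Principle ([7], theorem 3.1, whose proof only concatenates controls and strategies), formula (2.3) may be restarted at any intermediate time. The function $v$ is Lipschitz in $x$, and it is continuous because $|v(t+h,x)-v(t,S(h)x)|\le C(1+\|x\|)h$.

For general $g$, the solution is the fixed point of (2.3) with $f(t,x)=g(t,x,v(t,x))$. It exists and is unique, since Picard's iteration converges factorially in the norm $\sup|v|/(1+\|x\|)$. The iteration also shows that $v(t,x)$ depends only on the values of $\Phi$ at points reachable from $x$ in time $t$. By Gronwall's lemma,

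$$1+\operatorname{Lip}v(t+h)\le(1+M\operatorname{Lip}v(t))\,e^{MLh}.\tag{2.4}$$

The same construction in $H_n$ defines $v_n$. Inserting a test function in (2.8) below shows that $v_n$ is the viscosity solution of $(1.1_n)$, and likewise for $v$ if $A$ is bounded. For the relation between game values and viscosity solutions with unbounded $A$, which we shall not need, see [12].

We next specify the methods covered by the negative results. Let $\mathcal D_L$ be the set of $L$–Lipschitz functions on $H$. A map $\Gamma:\mathcal D_L\to\mathbb R$ is a *finite procedure* if for every $\Phi$ there is a compact set $K$ such that $\Gamma(\Phi')=\Gamma(\Phi)$ whenever $\Phi'=\Phi$ on $K$. No continuity or computability is required. Examples are $\Phi\mapsto v_n(T,0)$, and any algorithm which evaluates $\Phi$ at finitely many adaptively chosen points.

Finite procedures have *order* $0$. A pointwise limit of a sequence of maps of order at most $k$ has order at most $k+1$. This way of counting limits is that of the Solvability Complexity Index [3]. We set $V_g(\Phi)=v(T,0)$, and say that $V_g$ has order at most $k$ if this holds on every $\mathcal D_L$.

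**Equivalence Theorem** *Assume (h1)–(h3). The following statements, in which the data range over those satisfying (h4), are equivalent.*

*(a) Either every $J_h$ is weakly lower semicontinuous, or every $J_h$ is weakly upper semicontinuous.*

*(b) There exist equi–Lipschitz Hamiltonians $F_n$ such that $v_n(t,P_nx)\to v(t,x)$ for all $g$, $\Phi$ and all $(t,x)\in[0,T]\times H$.*

*(c) $V_g$ has order at most $1$ for every $g$ independent of $v$.*

*(d) There exists $k$ such that $V_g$ has order at most $k$ for every $g$.*

Clearly (b) implies (c) and (d). The implications (a)⇒(b), (c)⇒(a) and (d)⇒(a) are proved in sections 3, 4 and 5. They rely on three lemmas. Let $\mathcal T_h$ be the semigroup solving (1.1) with $g=0$, and $\mathcal T^n_h$ its discrete counterpart.

**Lemma 2.1** *For $h\le T$, $\mathcal T_h$ commutes with the addition of constants. If $\phi\le\psi$ on $B(S(h)x,Mch)$, then $\mathcal T_h\phi(x)\le\mathcal T_h\psi(x)$. Moreover,*

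$$\mathcal T_h\langle p,\cdot\rangle\,(x)=\langle p,S(h)x\rangle-J_h(p).\tag{2.5}$$

**Proof:** The first two claims are immediate from (2.3). For the third, put $p(s)=S(h-s)^*p$. The payoff is

$$\langle p,S(h)x\rangle+\int_0^h\big[\langle a(s),p(s)-q(s)\rangle-F(q(s))\big]ds.$$

The control $q(s)=p(s)$ gives the upper bound in (2.5). The strategy $a(s)=c\,(p(s)-q(s))/\|p(s)-q(s)\|$ gives the lower bound, by (h3). ■

It follows that, for every $p$, with $z$ ranging over $B(0,\kappa h)$,

$$\inf_z[\phi(S(h)x+z)-\langle p,z\rangle]\le\mathcal T_h\phi(x)+J_h(p)\le\sup_z[\phi(S(h)x+z)-\langle p,z\rangle],\tag{2.6}$$

and also that

$$|\mathcal T_h\phi-\phi\circ S(h)|\le Mc\,(1+\operatorname{Lip}\phi)\,h.\tag{2.7}$$

Let $Z_{t,h}(x,r)$ be the value at $s=h$ of the solution of $z'=g(t+s,S(h-s)x,z)$, $z(0)=r$. It is increasing in $r$.

**Lemma 2.2** *If $\operatorname{Lip}v(s)\le\Lambda$ for $s\in[t,t+h]$, then*

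$$\big|v(t+h,x)-Z_{t,h}\big(x,\mathcal T_hv(t)(x)\big)\big|\le3Mc(1+\Lambda)Lh^2e^{2Lh}.$$

*Here, as in (2.4), $L$ need only be a Lipschitz constant of $g$ for times in $[t,t+h]$.*

**Proof:** For $0\le s\le h$ set $x_s=S(h-s)x$, $r(s)=v(t+s,x_s)$ and $r_0(s)=\mathcal T_sv(t)(x_s)$. Put $E=Mc(1+\Lambda)h$. By (2.7), $|r_0(s)-r_0(h)|\le2E$. The source $g(\cdot,\cdot,v)$ is $L(1+\Lambda)$–Lipschitz in space. Freezing it along the free trajectory in (2.3) gives

$$\Big|r(s)-r_0(s)-\int_0^sg(t+\sigma,x_\sigma,r(\sigma))\,d\sigma\Big|\le LhE.$$

Let $z$ solve the differential equation above with $z(0)=r_0(h)$. Gronwall's lemma yields $|r-z|\le(2+Lh)Ee^{Lh}$. Inserting this in the last display at $s=h$ proves the claim. ■

Let $w$ be Lipschitz in $x$, uniformly in $t$, with $w(0)=\Phi$. We call $w$ a *subsolution* if, for some $C$ and all $t,h,x,p$ with $t+h\le T$,

$$w(t+h,x)\le Z_{t,h}\Big(x,\sup_{\|z\|\le Ch}[w(t,S(h)x+z)-\langle p,z\rangle]-J_h(p)\Big)+Ch^2.\tag{2.8}$$

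*Supersolutions* satisfy the opposite inequality, with $\inf$ and $-Ch^2$. By (2.4), (2.6) and lemma 2.2, $v$ and $v_n$ are sub– and supersolutions of their equations, with $C$ depending only on $c,L,M,T$.

The comparison below is a discrete doubling of variables, close to the extremal shift of [13]. Let $(H',S',J'_h)$ stand for either $(H,S,J_h)$ or $(H_n,S_n,J_{n,h})$. For $0<\varepsilon\le1$ set $\rho(x)=(\varepsilon^2+\|x\|^2)^{1/2}$. Let $\mu_t$ be the measure $Le^{Ls}ds$ on $[0,t]$ plus an atom of mass $Le^{Lt}$ at $t$, and define

$$\psi_t(x,y)=\int\rho\big(S(s)x-S'(s)y\big)\,d\mu_t(s).$$

Let $\mathcal P_t$ be the set of pairs $(p,p')=\big(\int S(s)^*e(s)\,d\mu_t,\ \int S'(s)^*e(s)\,d\mu_t\big)$ with $e$ continuous and $\|e(s)\|\le1$. Finally, put

$$\xi(t,h)=\sup_{(p,p')\in\mathcal P_t}\big(J'_h(p')-J_h(p)\big)^+.$$

**Lemma 2.3** *Let $w$ be a subsolution in $H$ and $w'$ a supersolution in $H'$, for the same data. Then, for $t=Nh\le T$,*

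$$w(t,x)-w'(t,y)\le\psi_t(x,y)+e^{LT}\sum_{j<N}\xi(jh,h)+C_1\frac h\varepsilon,\tag{2.9}$$

*where $C_1$ depends only on $L,M,T$ and the constants in (2.8). The same holds with the roles of the two equations exchanged.*

**Proof:** Suppose that $w(t,x)-w'(t,y)\le\psi_t(x,y)+E$ for all $x,y$, with $E\ge0$. This is true for $t=0$ and $E=0$. Fix $x,y$ and set

$$X=S(h)x,\quad Y=S'(h)y,\quad p=\nabla_x\psi_t(X,Y),\quad p'=-\nabla_y\psi_t(X,Y).$$

Then $(p,p')\in\mathcal P_t$. Since $\nabla\rho$ is $\varepsilon^{-1}$–Lipschitz, for $\|z\|,\|z'\|\le Ch$ we have

$$[w(t,X+z)-\langle p,z\rangle]-[w'(t,Y+z')-\langle p',z'\rangle]\le\psi_t(X,Y)+E+C_2h^2/\varepsilon.$$

Use (2.8) with $p$ for $w$, and its counterpart with $p'$ for $w'$. The second arguments $r,r'$ of $Z,Z'$ then satisfy

$$r-r'\le\psi_t(X,Y)+E+\xi(t,h)+C_2h^2/\varepsilon.$$

By Gronwall's lemma,

$$Z_{t,h}(x,r)-Z'_{t,h}(y,r')\le e^{Lh}(r-r')^++L\int_0^he^{Ls}\|S(s)x-S'(s)y\|\,ds,$$

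while by definition

$$\psi_{t+h}(x,y)=e^{Lh}\psi_t(X,Y)+L\int_0^he^{Ls}\rho(S(s)x-S'(s)y)\,ds.$$

Hence our hypothesis holds at time $t+h$, with $E$ replaced by $e^{Lh}(E+\xi(t,h)+C_3h^2/\varepsilon)$. Induction gives (2.9). The argument is symmetric in the two equations. ■

When $H'=H$ we have $\xi=0$. Letting $h\to0$ and then $\varepsilon\to0$, we see that *subsolutions lie below supersolutions*. In particular, $v$ does not depend on the choice of $c$. Furthermore, $-v$ solves the problem with initial datum $-\Phi$, source $-g(t,x,-r)$ and Hamiltonian

$$\check F(p)=-F(-p).\tag{2.10}$$

This symmetry exchanges the two alternatives in (a).

## 3 The Convergence of Internal Schemes

Let $\mathcal C_n(R)\subset H\times H_n$ be the closed convex hull of the pairs $(S(s)^*e,S_n(s)^*e)$ with $0\le s\le R$ and $\|e\|\le R$. We call the scheme $(1.1_n)$ *internal* if, for all $h,R>0$,

$$\limsup_{n\to\infty}\ \sup_{(p,p')\in\mathcal C_n(R)}\big[J_{n,h}(p')-J_h(p)\big]\le0,\tag{3.1}$$

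$$\liminf_{n\to\infty}J_{n,h}(p_n)\ge J_h(p)\quad\text{whenever }p_n\in H_n,\ p_n\rightharpoonup p.\tag{3.2}$$

The first condition is a Hamiltonian version of the requirement in [9] that discrete controls be admissible. The second is the lower bound in Mosco convergence [14].

**Theorem 3.1** *Assume (h1)–(h4). If the scheme is internal, then $v_n(t,P_nx)\to v(t,x)$ for all $(t,x)$.*

**Proof:** For $R$ large, $\mathcal P_s\subset\mathcal C_n(R)$ for all $s\le T$ and all $n$. Apply (2.9) to $v$ and $v_n$, with $y=P_nx$. Let $n\to\infty$, using (h2) and (3.1), then $h\to0$, then $\varepsilon\to0$. This gives $\liminf_n v_n(t,P_nx)\ge v(t,x)$.

As in [2], set $\bar v(t,x)=\limsup_nv_n(t,P_nx)$. This function is finite by lemma 2.2, satisfies $\bar v(0)=\Phi$, and shares with the $v_n$ a Lipschitz constant $\Lambda$. It suffices to prove that $\bar v$ is a subsolution. Fix $t,h,x,p$, and put

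$$X=S(h)x,\qquad X_n=S_n(h)x,\qquad\bar a=\sup_{\|z\|\le\kappa h}[\bar v(t,X+z)-\langle p,z\rangle].$$

The discrete maps $Z^n_{t,h}(P_nx,\cdot)$ are increasing and converge to $Z_{t,h}(x,\cdot)$. By lemma 2.2, we therefore need only show that

$$\limsup_n\ \mathcal T^n_hv_n(t)(P_nx)\le\bar a-J_h(p).\tag{3.3}$$

For fixed $m$, compactness and equicontinuity give

$$v_n(t,P_n(X+z))-\langle p,z\rangle\le\bar a+o(1)$$

uniformly for $z\in Q_mH\cap B(0,\kappa h)$. This remains true with $m=m_n$, if $m_n\to\infty$ slowly enough. Set $Q_n^\perp=I-Q_{m_n}$ and $\Lambda'=\Lambda+\|p\|$. On $H_n\cap B(X_n,\kappa h)$ we obtain

$$v_n(t,\cdot)\le\bar a+o(1)+\varphi_n,\qquad\varphi_n(y):=\langle p,y-X_n\rangle+\Lambda'\rho\big(Q_n^\perp(y-X_n)\big).\tag{3.4}$$

Let $d=h/N$ and $\varphi_n^j=\varphi_n\circ S_n(jd)$. The gradient of $\varphi_n^j$ is $M^2\Lambda'/\varepsilon$–Lipschitz, and its values have the form $S_n(jd)^*(p+Q_n^\perp r)$ with $\|r\|\le\Lambda'$. Applying (2.6) at $y$, with the covector $\nabla\varphi_n^j(S_n(d)y)$, we find

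$$\mathcal T^n_d\varphi_n^j\le\varphi_n^{j+1}-\iota_{n,j}+C\frac{d^2}\varepsilon,\qquad\iota_{n,j}:=\inf_{\|r\|\le\Lambda'}J_{n,d}\big(S_n(jd)^*(p+Q_n^\perp r)\big).$$

For any bounded sequence $r_n$, (h2) implies $S_n(jd)^*(p+Q_n^\perp r_n)\rightharpoonup S(jd)^*p$. Thus $\liminf_n\iota_{n,j}\ge J_d(S(jd)^*p)$ by (3.2). We iterate $N$ times, and use (2.1) and $\varphi_n^N(P_nx)=\Lambda'\varepsilon$, to get

$$\limsup_n\ \mathcal T^n_h\varphi_n(P_nx)\le\Lambda'\varepsilon-J_h(p)+\frac{Ch^2}{N\varepsilon}.$$

Combine this with (3.4) and lemma 2.1. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (3.3). ■

**Theorem 3.2** *Assume (h1)–(h3). If every $J_h$ is weakly lower semicontinuous, there exist equi–Lipschitz $F_n$, with $F_n(0)$ bounded, for which the scheme is internal.*

**Proof:** Write $J_h[G]$ for (1.2) with $G$ in place of $F$. Give $K_i=[0,i]\times B(0,i)$ the weak topology in its second factor, so that it is compact and metrizable. The function $(h,p)\mapsto J_h(p)$ is lower semicontinuous on $K_i$. It is therefore the limit of a nondecreasing sequence $(f_{i,j})_{j\ge1}$ of continuous functions on $K_i$.

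Fix $j$. For $0<\sigma\le1$, the averaged Hamiltonian $G=J_\sigma/\sigma$ is weakly lower semicontinuous and $c_1$–Lipschitz, with $c_1=cM(1)$. Since

$$J_h[G](p)=\frac1\sigma\int_0^\sigma J_h(S(b)^*p)\,db,$$

(2.2) allows us to choose $\sigma$ with $|J_h[G]-J_h|<1/j$ on $K_j$. Set $r=jM(j)$ and

$$G_m(p)=\inf_{\|q\|\le r}\big[G(q)+c_1\|Q_m(p-q)\|\big].\tag{3.5}$$

This is a $c_1$–Lipschitz function of $Q_mp$. It is nondecreasing in $m$, and $G_m\le G$ on $B(0,r)$. If $q$ is a weak cluster point of almost minimizers in (3.5) as $m\to\infty$, then

$$\lim_mG_m(p)\ge G(q)+c_1\|p-q\|\ge G(p).$$

Hence the continuous functions $(h,p)\mapsto J_h[G_m](p)$ increase to $J_h[G](p)$ on $K_j$. By compactness there is $m_j$ such that $G^{(j)}:=G_{m_j}$ satisfies

$$J_h[G^{(j)}]\le J_h+\frac1j\ \text{ on }K_j,\qquad J_h[G^{(j)}]\ge f_{i,j}-\frac1j\ \text{ on }K_i\ \ (i\le j).\tag{3.6}$$

By (h2), we may let $j(n)\to\infty$ so slowly that

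$$\varepsilon_n:=\sup_{s\le2j(n)}\big\|(S_n(s)-S(s))Q_{m_{j(n)}}\big\|\to0.$$

Define $F_n$ as the restriction of $G^{(j(n))}$ to $H_n$.

Fix $h,R$ and take $n$ large. For $(p,p')\in\mathcal C_n(R)$ and $s\le h$ we have

$$\|Q_{m_{j(n)}}(S_n(s)^*p'-S(s)^*p)\|\le R\varepsilon_n,$$

as one checks on the generating pairs. By (3.6), $J_{n,h}(p')\le J_h(p)+1/j(n)+c_1hR\varepsilon_n$, which proves (3.1).

If $p_n\rightharpoonup p$ and $(h,p_n)\in K_i$, then for fixed $l$ and large $n$,

$$J_{n,h}(p_n)\ge f_{i,l}(h,p_n)-1/j(n)-c_1hi\,\varepsilon_n.$$

Letting $n\to\infty$ and then $l\to\infty$ proves (3.2). The two conditions at $p=0$ give $F_n(0)\to F(0)$. ■

These theorems and the symmetry (2.10) prove (a)⇒(b). For parabolic problems the plain restriction of $F$ can be used, and we obtain an explicit estimate.

**Theorem 3.3** *Assume (h1)–(h4) and let $F_n=F|_{H_n}$. Set $\Delta_n(s)=\|S(s)-S_n(s)\|$. Then, with $C=C(c,L,T)$,*

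$$|v(t,x)-v_n(t,P_nx)|\le C\Big(\|S(t)x-S_n(t)x\|+(1+\|x\|)\int_0^t\Delta_n(s)\,ds\Big).$$

**Proof:** Let $t=Nh$ and $j<N$. For $(p,p')\in\mathcal P_{jh}$,

$$|J_{n,h}(p')-J_h(p)|\le c\int_0^h\!\!\int\Delta_n(s+\sigma)\,d\mu_{jh}(s)\,d\sigma\le cLe^{LT}\Big(\int_{jh}^{(j+1)h}\Delta_n+h\int_0^t\Delta_n\Big).$$

Sum over $j$ and apply lemma 2.3 in both directions, with $y=P_nx$. Then let $h\to0$ and $\varepsilon\to0$. ■

## 4 The Nonexistence of Convergent Schemes

If lower semicontinuity fails, the maximizing player gains a fixed amount by moving in any one of infinitely many directions, and so can test an existential quantifier. If upper semicontinuity fails, the opponent can test a universal one. We shall make them act in turn. The encoding of alternating quantifiers by arrays of zeros and ones is also used for lower bounds in [3].

Let $\Omega_0=\{0,1\}$. Let $\Omega_m$ consist of the sequences $\alpha=(\alpha_k)_{k\ge1}$ in $\Omega_{m-1}$ which are entrywise nondecreasing if $m$ is even, and nonincreasing if $m$ is odd. It is a closed subset of $\{0,1\}^{\mathbb N^m}$. Define the order preserving function $\tau$ by $\tau(\alpha)=\alpha$ on $\Omega_0$ and $\tau(\alpha)=\lim_k\tau(\alpha_k)$ on $\Omega_m$.

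A family of functions $\phi_\alpha$ on $H$, indexed by a set of arrays, is *regular* if it is equi–Lipschitz, nondecreasing in $\alpha$, and its restriction to each compact set depends on finitely many entries of $\alpha$.

**Lemma 4.1** *Let $m\ge1$ and let $(\Phi_\alpha)_{\alpha\in\Omega_m}\subset\mathcal D_L$ be regular. If $V:\mathcal D_L\to\mathbb R$ satisfies*

$$\sup_{\tau(\alpha)=0}V(\Phi_\alpha)<\inf_{\tau(\alpha)=1}V(\Phi_\alpha),\tag{4.1}$$

*then $V$ is not of order at most $m-1$.*

**Proof:** We use two classical facts ([11], sections 22 and 24). Preimages of open sets under functions of Baire class $m-1$ belong to the Borel class $\Sigma^0_m$. In the Cantor space, $\Sigma^0_m\ne\Pi^0_m$.

For a finite procedure $\Gamma$, the function $\alpha\mapsto\Gamma(\Phi_\alpha)$ is locally constant. If $V$ had order at most $m-1$, then $\alpha\mapsto V(\Phi_\alpha)$ would be of Baire class $m-1$. By (4.1), $\{\tau=1\}$ would be both $\Sigma^0_m$ and $\Pi^0_m$.

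Let $m$ be even. Any $\Sigma^0_m$ subset $E$ of the Cantor space has the form $\bigcup_{k_1}\bigcap_{k_2}\cdots\bigcap_{k_m}C_{k_1\dots k_m}$ with clopen sets $C_{k_1\dots k_m}$. The formula

$$\alpha(\omega)_{n_1\dots n_m}=\max_{k_1\le n_1}\ \min_{k_2\le n_2}\cdots\min_{k_m\le n_m}1_{C_{k_1\dots k_m}}(\omega)$$

defines a continuous map into $\Omega_m$, with $\tau(\alpha(\omega))=1_E(\omega)$. Hence every $\Sigma^0_m$ set would be $\Pi^0_m$, a contradiction. For odd $m$, start from a $\Pi^0_m$ set. ■

An *elementary map* has the form $E\phi(x)=\zeta(x,\phi(x))$, where $\zeta$ is Lipschitz and nondecreasing in its second variable. It is *additive* if $\zeta(x,r)=r+\beta(x)$. A *chain of length* $b\le T$ is a finite composition $W$ of elementary maps and operators $\mathcal T_{h_i}$, with $h_i>0$ and $\sum h_i=b$. A chain is additive if its elementary maps are. Repeated use of lemma 2.1 gives

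$$\phi\le\psi\ \text{ on }B(S(b)x,\kappa b)\quad\Longrightarrow\quad W\phi(x)\le W\psi(x).\tag{4.2}$$

Chains can be imitated by source terms.

**Lemma 4.2** *Let $W$ be a chain of length $T$ whose leftmost factor is some $\mathcal T_h$. Let $\mathcal B$ be a uniformly bounded, equi–Lipschitz set of functions, and let $\varepsilon>0$. There exists $g$ as in (h4) such that $|V_g(\Phi)-W\Phi(0)|\le\varepsilon$ on $\mathcal B$. If $W$ is additive, $g$ is independent of $v$.*

**Proof:** Write $W=\mathcal T_{h_l}E_l\cdots\mathcal T_{h_1}E_1$, with $E_i$ given by $\zeta_i$. We may suppose that each $\zeta_i(x,\cdot)$ has slope at least some $\varepsilon'>0$. This is automatic for additive maps. Otherwise, replace $\zeta_i$ by $\zeta_i+\varepsilon'r$. This changes $W\Phi(0)$ by $O(\varepsilon')$ uniformly on $\mathcal B$, because only the values of the intermediate functions on a fixed ball matter, and these are bounded.

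For $0\le s\le1$ put $\vartheta(s)=3s^2-2s^3$ and $\zeta_i^s(x,r)=r+\vartheta(s)(\zeta_i(x,r)-r)$. The map $\zeta_i^s(x,\cdot)$ has an inverse which is uniformly Lipschitz in both variables. Hence

$$f_i\big(s,x,\zeta_i^s(x,r)\big)=\vartheta'(s)\big(\zeta_i(x,r)-r\big)$$

defines a continuous function $f_i$, uniformly Lipschitz in its last two variables and vanishing for $s=0,1$. In the additive case $f_i$ does not depend on its last variable.

Let $t_i=h_1+\dots+h_{i-1}$ and $0<\eta<\min h_i$. Set

$$g(t,x,r)=\frac1\eta f_i\Big(\frac{t-t_i}\eta,\ S(t-t_i)x,\ r\Big)\quad\text{for }t\in[t_i,t_i+\eta],$$

and $g=0$ at all other times. Then $Z_{t_i,\eta}(x,r)=\zeta_i(S(\eta)x,r)$. The Lipschitz constant of $g$ is $O(1/\eta)$ on these $l$ intervals, so (2.4) bounds $\operatorname{Lip}v$ independently of $\eta$. Lemma 2.2 and (2.7) give

$$v(t_i+\eta)=(E_iv(t_i))\circ S(\eta)+O(\eta)=\mathcal T_\eta E_iv(t_i)+O(\eta),$$

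uniformly on $H$ and on $\mathcal B$. All factors of $W$ are Lipschitz for the uniform distance. Therefore $v(T)=W\Phi+O(\eta)$. ■

The next lemma describes one move of the maximizing player.

**Lemma 4.3** *Suppose that some $J_{h_0}$ is not weakly lower semicontinuous, and let $0<\varepsilon\le T/2$. There exist $h,\sigma,\delta,D\in\,]0,\varepsilon[$, $p\in H$ and $q_k\rightharpoonup0$, with $\kappa\sigma\|q_k\|\le\delta/2$, which have the following property. For $b\in[0,\sigma]$ set*

$$\ell_k(x)=\langle q_k,S(b)x\rangle,\qquad\ell(x)=\langle p,S(b)x\rangle,\qquad\mathcal G\phi=\mathcal T_h(\ell+\phi)-\mathcal T_h\ell.$$

*If $\phi\ge0$ is Lipschitz and, for infinitely many $k$, $\phi\ge D$ on $\{\ell_k\ge4\delta\}$, then $\mathcal G\phi\ge\delta$ on $H$.*

Note that $\mathcal G$ is an additive chain of length $h$ which fixes the constants.

**Proof:** Choose $\bar p$, $\bar q_k\rightharpoonup0$ and $\delta_0>0$ with $J_{h_0}(\bar p+\bar q_k)\le J_{h_0}(\bar p)-\delta_0$. Put $h=h_0/N$ and $\delta=\delta_0/(6N)$. By (2.1), after passing to a subsequence there is $j<N$ such that $p=S(jh)^*\bar p$ and $q_k=S(jh)^*\bar q_k$ satisfy

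$$J_h(p+q_k)\le J_h(p)-6\delta.$$

We have $\|q_k\|\le C$ with $C$ independent of $N$. Set $D=\kappa MCh$, and take $N$ so large that $h,\delta,D<\varepsilon$. By (2.2), we can choose $\sigma<\varepsilon$ with $\kappa\sigma C\le\delta/2$ and

$$J_h(S(b)^*(p+q_k))\le J_h(S(b)^*p)-5\delta\qquad(0\le b\le\sigma).$$

Fix $x$. Since $\ell_k(S(h)x)\to0$, for large $k$ we have $\ell_k-4\delta\le D$ on $B(S(h)x,\kappa h)$. Thus $\phi\ge\ell_k-4\delta$ on this ball for infinitely many $k$. Lemma 2.1 gives $\mathcal G\phi(x)\ge\ell_k(S(h)x)-4\delta+5\delta$, and we let $k\to\infty$. ■

We now place a different subproblem in each direction $q_k$. Let $\chi(r)=\min(1,r^+)$.

**Lemma 4.4** *In the setting of lemma 4.3, let $W$ be a chain of length $b\le\sigma$, and let $(\phi'_\omega)$ be a regular family with values in $[0,D']$. For a nondecreasing sequence $\alpha=(\alpha_k)$ of its indices, and $i\ge1$, set*

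$$\phi_{\alpha,i}=\sup_{k\ge i}\ \min\Big\{D'\chi\Big(\frac{\langle q_k,\cdot\rangle}\delta-1\Big),\ \phi'_{\alpha_k}\Big\}.$$

*For each $i$ this family is regular, with values in $[0,D']$. Moreover:*

*i) for every $x$ there is $k$ such that $W\phi_{\alpha,i}(x)\le W\phi'_{\alpha_k}(x)$;*

*ii) if $k\ge i$ and $\ell_k(x)\ge3\delta$, then $W\phi_{\alpha,i}(x)\ge W\phi'_{\alpha_k}(x)$.*

**Proof:** On a compact set $\langle q_k,\cdot\rangle\to0$ uniformly, so only finitely many terms of the supremum are nonzero there. Regularity follows.

On the ball $B(S(b)x,\kappa b)$ we have $|\langle q_k,\cdot\rangle-\ell_k(x)|\le\delta/2$. Hence all terms beyond some index $k$ vanish on this ball, and there $\phi_{\alpha,i}\le\phi'_{\alpha_k}$ by monotonicity. Under the hypothesis of ii), the $k$–th term equals $\phi'_{\alpha_k}$ on the ball. Both claims follow from (4.2). ■

**Theorem 4.5** *Assume (h1) and (h3). If (a) fails, there exists $g(t,x)$ as in (h4) such that $V_g$ is not of order at most $1$.*

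**Proof:** Apply lemma 4.3 to $F$ with $\varepsilon=T/2$, obtaining $h,\sigma,\delta,D,q_k$. Apply it also to $\check F$, with $\varepsilon=\min(\sigma,\delta)$ and $b=0$, obtaining $h',\delta',D',q'_k$ and an operator $\check{\mathcal G}$. For $\omega\in\Omega_1$ set

$$\phi'_\omega=D'-D'\sup_k\,(1-\omega_k)\,\chi\Big(\frac{\langle q'_k,\cdot\rangle}{\delta'}-1\Big),\qquad W\phi=D'-\check{\mathcal G}(D'-\phi).$$

This family is regular. By (2.10), $W$ is an additive chain for $F$, of length $h'<\sigma$, which fixes the constants. If $\tau(\omega)=1$, then $\omega\equiv1$. Otherwise $\omega_k=0$ for all large $k$. Lemma 4.3 therefore gives

$$W\phi'_\omega=D'\ \text{ if }\tau(\omega)=1,\qquad W\phi'_\omega\le D'-\delta'\ \text{ if }\tau(\omega)=0.\tag{4.3}$$

From now on $\ell_k$ and $\mathcal G$ refer to $F$, with $b=h'$. For $\alpha\in\Omega_2$ form $\phi_{\alpha,i}$ as in lemma 4.4, and set

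$$w_{\alpha,i}=W\phi_{\alpha,i},\qquad\beta_i=\sup_{k\ge i}\chi(\ell_k/\delta-3).$$

Let $\mathbf 1$ be the array of ones, so that $0\le w_{\alpha,i}\le w_{\mathbf 1,i}\le D'$. By (4.3) and lemma 4.4, $w_{\mathbf 1,i}=D'$ wherever $\beta_i>0$, while $w_{\alpha,i}\le D'-\delta'$ everywhere if $\tau(\alpha)=0$. Consequently,

$$w_{\alpha,i}+\delta'\beta_i\le w_{\mathbf 1,i}\qquad\text{if }\tau(\alpha)=0.\tag{4.4}$$

The reward $\delta'$ may be too small to attract the maximizing player. We therefore add a multiple of $\beta_i$, chosen so that this reward becomes decisive. With $T'=T-h-h'>0$ and $s\ge0$, define

$$U(s,\alpha,i)=\mathcal T_{T'}\,\mathcal G(w_{\alpha,i}+s\beta_i)(0)+T'F(0),\qquad\gamma(s)=\inf_i\ \sup_{\tau(\alpha)=0}U(s,\alpha,i).$$

The function $U$ is nonincreasing in $i$. We have $\gamma(0)\le D'<\delta$, whereas $\gamma(s)\ge\delta$ for $s\ge D$ by lemma 4.3. Hence $\gamma(s)<\gamma(s+\delta')$ for some multiple $s$ of $\delta'$. Fix this $s$, and choose $i$ with

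$$\sup_{\tau(\alpha)=0}U(s,\alpha,i)<\gamma(s+\delta').\tag{4.5}$$

If $\tau(\alpha)=1$, there is $j\ge i$ such that $\alpha_k\equiv1$ for $k\ge j$. Using (4.4), we obtain

$$U(s,\alpha,i)\ge U(s,\alpha,j)=U(s,\mathbf 1,j)\ge\sup_{\tau(\alpha')=0}U(s+\delta',\alpha',j)\ge\gamma(s+\delta').\tag{4.6}$$

The map $\Phi\mapsto\mathcal T_{T'}\mathcal G(W\Phi+s\beta_i)$ is an additive chain of length $T$, independent of $\alpha$. By (4.5) and (4.6), its value at the origin satisfies (4.1) for the regular family $\Phi_\alpha=\phi_{\alpha,i}$. By lemma 4.2, so does $V_g$ for some $g(t,x)$. Lemma 4.1 with $m=2$ completes the proof. ■

## 5 The Case of Iterated Limits

A source depending on $v$ can truncate and amplify the outcome of each move. This lets us repeat the construction any number of times, on decreasing time scales.

**Theorem 5.1** *Assume (h1) and (h3). If (a) fails, then for every $k$ there exists $g$ as in (h4) such that $V_g$ is not of order at most $k$.*

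**Proof:** We prove the following claim by induction on $m$. For every $\varepsilon\in\,]0,T]$ there are a chain $W$ of length less than $\varepsilon$ and a regular family $(\phi_\alpha)_{\alpha\in\Omega_m}$ such that

$$0\le\phi_\alpha\le1,\qquad0\le W\phi\le1\ \text{ for all }\phi,\qquad W\phi_\alpha\equiv\tau(\alpha).\tag{5.1}$$

For $m=0$, take $\phi_\alpha\equiv\alpha$ and $W\phi=\chi\circ\phi$.

Let $m>0$ be even. Apply lemma 4.3 with $\varepsilon/2$. Then apply the induction hypothesis with $\sigma$, obtaining a chain $W'$ of length $b<\sigma$ and a family $\phi'_\omega$. Let $\phi_\alpha=\phi_{\alpha,1}$ be given by lemma 4.4 with $D'=1$, and set

$$W\phi=\chi\circ\big(\delta^{-1}\mathcal G(D\,W'\phi)\big).$$

This chain has length $h+b<\varepsilon$.

If $\tau(\alpha)=0$, then $\tau(\alpha_k)=0$ for all $k$. By lemma 4.4 i), $W'\phi_\alpha\equiv0$, and so $W\phi_\alpha\equiv0$. If $\tau(\alpha)=1$, then $\tau(\alpha_k)=1$ for large $k$. By lemma 4.4 ii), the nonnegative function $DW'\phi_\alpha$ equals $D$ on $\{\ell_k\ge3\delta\}$ for these $k$. Lemma 4.3 gives $W\phi_\alpha\equiv1$.

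For odd $m$, replace arrays $\alpha$ by $1-\alpha$ and functions $\phi$ by $1-\phi$. Nonincreasing sequences become nondecreasing, and by (2.10) chains for $F$ become chains for $\check F$. Since (a) fails, lemma 4.3 applies to $\check F$. We perform the same step and undo the substitution. This proves the claim.

Take $m=k+1$, and let $b<T$ be the length of $W$. Then $\mathcal T_{T-b}W\phi_\alpha(0)=\tau(\alpha)-(T-b)F(0)$. Lemmas 4.2 and 4.1 give the conclusion. ■

The Equivalence Theorem is now proved. For the following pursuit games the source can be removed.

**Theorem 5.2** *Assume (h1), and let $F(p)=\|B_1^*p\|-\|B_2^*p\|$, with $B_1,B_2$ bounded linear operators on $H$. Suppose that, for some $h>0$ and some $q_k\rightharpoonup0$, $q_k'\rightharpoonup0$,*

$$\limsup_kJ_h(q_k)<0<\liminf_kJ_h(q'_k).$$

*Then, for $g=0$, the map $\Phi\mapsto v(T,0)$ has no finite order on $\mathcal D_1$.*

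**Proof:** Consider the game $y'=Ay+B_1u_1+B_2u_2$, $\|u_i\|\le1$, in which $u_1$ minimizes a terminal cost and $u_2$ maximizes it by a nonanticipating strategy. Its value operators form a semigroup with the properties of lemma 2.1, for $c=\|B_1\|+\|B_2\|$. Its value is thus a sub– and supersolution, and equals $v$ by lemma 2.3. As there is no running cost,

$$\mathcal T_t(\theta\circ\phi)=\theta\circ\mathcal T_t\phi\quad\text{for every nondecreasing Lipschitz }\theta:\mathbb R\to\mathbb R.\tag{5.2}$$

By hypothesis, we may take $\bar p=0$ in the proof of lemma 4.3, both for $F$ and for $\check F=-F$. Then $\ell=0$, and every elementary map in the proof of theorem 5.1 has the form $\phi\mapsto\theta\circ\phi$. By (5.2), the chain in (5.1) reduces to $W\phi=\mathcal T_b(\theta\circ\phi)$ for a single $\theta$.

For small $\eta>0$ the regular family $\Phi_\alpha=\eta\,\theta\circ\phi_\alpha$ lies in $\mathcal D_1$, and $\mathcal T_T\Phi_\alpha\equiv\eta\,\tau(\alpha)$. Since $m$ is arbitrary, lemma 4.1 proves the theorem. ■

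## 6 General Remarks and Examples

Semicontinuity gives convergence for each choice of data. An error bound valid for all data with a given Lipschitz constant requires more.

**Proposition 6.1** *Assume (h1)–(h3). The $F_n$ can be chosen so that, for each $(t,x)$ and $L$, the convergence in (b) is uniform over the data satisfying (h4), if and only if every $J_h$ is weakly continuous.*

**Proof:** Suppose that the $J_h$ are weakly continuous, and take an internal scheme. If $(p_n,p'_n)\in\mathcal C_n(R)$, then $p_n-p'_n\rightharpoonup0$ by (h2). Passing to weakly convergent subsequences and using (3.2), we obtain (3.1) with $J_{n,h}(p')$ and $J_h(p)$ exchanged. Lemma 2.3 then bounds the error from both sides by quantities which depend on the data only through $L$.

Conversely, by (2.10) we may suppose that lemma 4.3 applies. Take $b=0$ and

$$\Phi_i=\ell+D\sup_{k\ge i}\chi(\ell_k/\delta-1).$$

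These functions are equi–Lipschitz, and $V_0(\Phi_i)\ge V_0(\ell)+\delta$. On any compact set, however, $\Phi_i=\ell$ for large $i$. Every finite procedure therefore makes an error of at least $\delta/2$ on $\ell$ or on some $\Phi_i$. ■

**Remark** The Equivalence Theorem concerns the full class of Lipschitz data. The counterexamples use data which are not weakly continuous, so they do not conflict with convergence results for smaller classes. We have not treated Hamiltonians which couple $x$ and $p$ beyond the term $\langle Ax,p\rangle$, nor the computational cost of the schemes. We do not know whether theorem 5.1 holds for every $F$ with sources independent of $v$.

**Example 1** *Convex Hamiltonians and the Crandall–Lions Example*

If $F$ is weakly lower semicontinuous, Fatou's lemma gives (a) for every $A$. This includes $F(p)=F^1(p)+F^2(Kp)$, with $F^1$ convex and Lipschitz, $F^2$ Lipschitz and $K$ a compact operator. In particular, the game in the proof of theorem 5.2 admits a convergent scheme as soon as one player has finitely many actuators.

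In the example of [6], as presented in [9], $A=0$ and $F$ is the support function of the set $U$ of symmetric sequences in the unit ball of $\ell^2(\mathbb Z\setminus\{0\})$. The space $H_n$ is spanned by the $e_i$ with $-n-1\le i\le n$. For $p=e_{-n-1}-e_{n+1}$ we have $F(p)=0$ and $F(P_np)=1/\sqrt2$, so the restriction of $F$ violates (3.1). Ferretti's choice, the support function of $U\cap H_n$, satisfies both (3.1) and (3.2).

**Example 2** *The Heat Equation, Finite Element Approximation*

If $S(t)$ is compact for $t>0$, every $J_h$ is weakly continuous by dominated convergence, so proposition 6.1 applies to any Lipschitz $F$.

For the Dirichlet Laplacian in $L^2$ of a convex polygon, take piecewise linear elements on regular meshes of size $d\le1/2$. The nonsmooth data estimate ([15], chapter 3) reads $\Delta_n(s)\le C\min(1,d^2/s)$. Theorem 3.3 gives

$$|v(t,x)-v_n(t,P_nx)|\le C(1+\|x\|)\,d^2\big(t^{-1}+|\ln d|\big).$$

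For $t>0$ this is, up to the logarithm, the rate of [9], example 2. It holds here for games as well as control problems, and needs no regularity of optimal controls or of $x$.

**Example 3** *A Pursuit Game for the Transport Equation*

Let $H=L^2(\mathbb R/\mathbb Z)$ and $A=\partial_z$, and let $B_i$ be multiplication by the indicator of a measurable set $\omega_i$. Suppose that $\omega_1\setminus\omega_2$ and $\omega_2\setminus\omega_1$ each contain an interval. Orthonormal sequences supported in the middle thirds of these intervals give $J_h=h$ and $J_h=-h$ respectively, for small $h$. By theorem 5.2 the value has no finite order, although Fourier truncation is a convergent scheme for the state equation.

The same theorem applies to (1.3), with $A=0$ and $B_1,B_2$ the coordinate projections.

**Example 4** *The Schrödinger Equation*

Condition (a) may hold through averaging alone. Let $H=L^2(0,\pi;\mathbb C)$, regarded as a real space, and let $A=i\partial_z^2$ with Dirichlet conditions. Let $w$ be a continuous real function on $[0,\pi]$ which changes sign and has mean $\bar w\ge0$. With $\Pi p=p/\max(1,\|p\|)$, set

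$$F(p)=\int_0^\pi w\,|\Pi p|^2dz+2\|w\|_\infty(\|p\|-1)^+.$$

At the origin $F$ is neither weakly lower nor weakly upper semicontinuous. With $A=0$ it would admit no convergent scheme.

On the unit ball, $J_h(p)=\langle N_hp,p\rangle$ with $N_h=\int_0^hS(s)\,w\,S(s)^*ds$. In the sine basis the diagonal entries of $N_h$ tend to $h\bar w$. The other entries are bounded by $2\|w\|_\infty/|j^2-k^2|$, and so are square summable. Thus $N_h-h\bar wI$ is compact, and $J_h$ is weakly lower semicontinuous on the ball. It is also $2h\|w\|_\infty$–Lipschitz there.

If $p_k\rightharpoonup p$ and $\|p_k\|\to\nu\ge1$, then $\Pi p_k\rightharpoonup p/\nu$ and $\|p/\nu-\Pi p\|\le\nu-\max(1,\|p\|)$. Since $S$ is unitary,

$$\liminf_kJ_h(p_k)\ge J_h(p/\nu)+2h\|w\|_\infty(\nu-1)\ge J_h(p).$$

Hence (a) holds, and every semi–discretization satisfying (h2) can be completed to a convergent scheme.
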